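# Existence of the smoothing path and superlinear path-following for optimal control of the obstacle problem with a regular free boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking-type optimal control problem for the obstacle problem with control bounds is considered, for the Laplacian in two and three dimensions. The analysis takes place at a stationary point with a $C^2$ free boundary, positive contact force and strictly complementary control bounds. No convexity is assumed. Quadratic growth is shown to be equivalent to positivity of an explicit quadratic form that contains an integral over the free boundary. If this form is nondegenerate, each smoothed problem with large parameter has exactly one stationary point in a fixed neighborhood, and these points form a strongly regular path. Started close to this path at a sufficiently large parameter, Newton path-following reaches accuracy $\mathrm{tol}$ in $O(\log(1/\mathrm{tol}))$ steps. With a new predictor, and under a level set condition for the control bounds, $O(\log\log(1/\mathrm{tol}))$ linear elliptic systems suffice.

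**Mathematics Subject Classification.** 49K20, 49K40, 49M15, 65K15, 35R35.

**Keywords and phrases.** Obstacle problem, optimal control, second-order conditions, regularization, strong regularity, path-following.

## 1. Introduction

This article is concerned with smoothing and path-following for the following problem: Minimize

$$J(y,u)=\tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|u\|_2^2 \tag{P}$$

over $y\in H_0^1(\Omega)$ and $u\in U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ subject to

$$-\Delta y+\lambda=u,\qquad y\le\psi,\quad \lambda\ge0,\quad \lambda(y-\psi)=0. \tag{1.1}$$

The solution $y(u)$ of (1.1) depends nonsmoothly on $u$, and $F(u)=J(y(u),u)$ is in general not convex. A standard numerical approach [6, 8, 9, 10] replaces (1.1) by

$$-\Delta y+\max\nolimits_c(\xi)=u,\qquad \xi:=\bar\lambda+c(y-\psi), \tag{1.2}$$

where $\max_c$ is a smooth approximation of $\max(0,\cdot)$ and $c$ is large. We call the resulting control problem $(\mathrm P_c)$. Let $\Pi$ be the projection onto $[u_a,u_b]$. The stationary controls of $(\mathrm P_c)$ are the functions $u=\Pi(-p/\alpha)$, where $(y,p)\in H_0^1(\Omega)^2$ solves

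$$-\Delta y+\max\nolimits_c(\xi)=\Pi(-p/\alpha),\qquad -\Delta p+c\max\nolimits_c'(\xi)\,p=y-y_d. \tag{1.3}$$

A path-following method applies Newton's method to (1.3) while $c$ is increased.

Schiela and Wachsmuth [15] proved that local solutions of $(\mathrm P_c)$ approach a local solution $u^*$ of (P) at the rate $c^{-1/2}$. Their Assumption 4.1 has three parts: quadratic growth at $u^*$, a family of local solutions converging to $u^*$, and strong regularity of (1.3) along this family for all large $c$. The last part is a hypothesis on infinitely many, increasingly singular problems.

This leaves two questions. Does a strongly regular path exist under conditions on (P) alone? How many Newton steps are needed to follow it? The difficulty in both is the coefficient $c^2\max_c''(\xi)p$ in the linearization of (1.3), which has no sign and concentrates on a moving surface. We answer both questions at stationary points with a regular free boundary.

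### Second-order conditions

Let $u^*\in U_{ad}$ and $y^*=y(u^*)$. We write

$$\Lambda=\{y^*=\psi\},\qquad \Gamma=\partial\Lambda,\qquad N=\Omega\setminus\Lambda,\qquad I=\{u_a<u^*<u_b\}.$$

For $h\in L^2(\Omega)$ let $Eh\in H_0^1(N)$ solve $-\Delta Eh=h$ in $N$, and extend it by zero. Put $p^*=E(y^*-y_d)$ and $f=\Pi(0)+\Delta\psi$.

**Definition 1.1.** The control $u^*$ is a **regular stationary point** if

- (R.i) $\Lambda$ is the closure of a nonempty open set with $C^2$ boundary,
- (R.ii) $u^*=\Pi(-p^*/\alpha)$,
- (R.iii) $f>0$ on $\Lambda$,
- (R.iv) the set where $-p^*/\alpha\in\{u_a,u_b\}$ has measure zero.

The contact force is then $\lambda^*=f\chi_\Lambda$. If (R.i) holds and $\lambda^*>0$ a.e. on $\Lambda$, then (R.ii) is C-stationarity, which every local solution satisfies [15, Theorem 3.10]. Condition (R.i) excludes singular free boundary points in the sense of Caffarelli [2].

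Let $\nu$ be the unit normal on $\Gamma$ pointing into $N$, and define

$$\mathcal H(h,h')=\alpha(h,h')+(Eh,Eh')-\int_\Gamma\frac{\partial_\nu p^*}{f}\,\partial_\nu Eh\;\partial_\nu Eh'\,dS. \tag{1.4}$$

We call $\mathcal H$ **nondegenerate** if no nonzero $h\in L^2(I)$ satisfies $\mathcal H(h,h')=0$ for all $h'\in L^2(I)$.

Theorem 3.3 shows that at a regular stationary point, $\mathcal H\ge0$ on $L^2(I)$ is necessary for local optimality, and $\mathcal H>0$ on $L^2(I)\setminus\{0\}$ is equivalent to quadratic growth.

Mignot [11] observed that (P) is convex if the target lies on the infeasible side of the obstacle. Sufficient conditions for general targets are due to Kunisch and Wachsmuth [9] and Christof and Wachsmuth [3]. They allow biactive sets, but rest on one-sided conditions on the adjoint state or the control near the contact set. The examples in [3] illustrate why matching necessary conditions are hard to obtain.

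The last term of (1.4) accounts for the motion of the free boundary and can have either sign. For the obstacle problem without control, this motion was studied by Schaeffer [14] and computed to second order by Serfaty and Serra [16].

### Smoothing path and path-following

Let $u^*$ be a regular stationary point with nondegenerate $\mathcal H$. We prove the following.

- For all large $c$, problem $(\mathrm P_c)$ has exactly one stationary control in an $L^2$-neighborhood of $u^*$ that does not depend on $c$. These controls form a strongly regular path (Theorem 4.3). In particular, at a regular stationary point the first part of [15,ered Assumption 4.1] implies the other two.
- Started close to the path at a large parameter, one Newton step per update $c\mapsto\vartheta c$ follows the path, for a fixed $\vartheta>1$ (Theorem 5.1).
- Under a quantitative form of (R.iv), a predictor consisting of two scalar linear equations permits updates $c\mapsto c^{1+\theta}$, again with one Newton step each (Theorem 5.2).

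Kunisch and Wachsmuth [9, 10] analyzed Newton's method for fixed $c$, and the path, under second-order conditions imposed on $(\mathrm P_c)$. Alphonse and Wachsmuth [1] identified weak limits of first derivatives of the smoothed solution map. For the growth of iteration numbers of unregularized active set methods, see [12]. To our knowledge, no bound on the number of Newton steps as $c\to\infty$ was available for (P).

The proofs use a one-dimensional transition layer of width $c^{-1/2}$. Such layers were derived formally for penalized American options by Howison, Reisinger and Witte [7]. Correcting an approximate solution by means of a uniformly bounded inverse is a standard device in singular perturbation theory. The treatment of $\Pi$ follows the semismooth Newton method [5].

Singular free boundary points and biactive sets are not covered. The algorithmic results are local and concern exact solves in function space.

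### Standing assumptions

- (A.i) $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain. The numbers $\alpha>0$ and $u_a<u_b$ are constant, and $y_d\in L^\infty(\Omega)$.
- (A.ii) $\psi\in C^4(\bar\Omega)$, $\psi>0$ on $\partial\Omega$, and $0\le\bar\lambda\in C^2(\bar\Omega)$.
- (A.iii) $u^*$ is a regular stationary point.
- (B) The function $(c,t)\mapsto\max_c(t)$ is $C^2$, convex in $t$, and equal to $\max(0,t)$ for $|t|\ge1/(2c)$.

All smoothing functions admitted in [15] satisfy (B).

### Notational convention

We put $\varepsilon=c^{-1/2}$ and write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The letters $K$ and $\kappa$ denote large and small positive constants that do not depend on $c$. All estimates are meant for sufficiently large $c$.

For a control $u$, the solution of (1.2) is $y_c(u)$, and $p_c(u)$ solves the second equation of (1.3) with $y=y_c(u)$. Thus $F_c(u)=J(y_c(u),u)$ has gradient $\alpha u+p_c(u)$.

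## 2. Regularization of the obstacle problem

### 2.1. Uniform bounds and the geometry of the limit

Let $u$ range over a bounded subset of $L^\infty(\Omega)$, let $\xi$ belong to $y_c(u)$, and set $m=c\max_c'(\xi)$. Then

$$\begin{gathered}\xi\le K,\qquad \|y_c(u)-y(u)\|_\infty\le K\varepsilon^2,\qquad \max\nolimits_c(\xi)\le K\varepsilon^2m,\\ \|p_c(u)\|_{H^1}+\|p_c(u)\|_\infty+\|m\,p_c(u)\|_1\le K.\end{gathered} \tag{2.1}$$

These bounds are contained in [15, (1.10), Lemma 2.3, Theorems 2.4 and 2.10], and they need only (B). The first holds because $\psi+K/c$ is a supersolution of (1.2). For the second, $y_c(u)-y(u)$ is subharmonic where it exceeds $K/c$ and superharmonic where it is below $-K/c$. The third follows from convexity of $\max_c$, and the last uses only $m\ge0$. In particular, $|F_c-F|\le K\varepsilon^2$ on $U_{ad}$.

By (A.ii), $\Lambda$ is a compact subset of $\Omega$. Fix $d\in C^2(\bar\Omega)$ that is the signed distance to $\Gamma$ near $\Gamma$, is positive on $\bar N\setminus\Gamma$ and is negative on $\Lambda\setminus\Gamma$. We abbreviate $s=d/\varepsilon$ and denote the surface measure on $\Gamma$ by $\delta_\Gamma$.

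For $h\in L^4(\Omega)$, the boundary $W^{2,4}$-estimate [4, Chapter 9] shows that $Eh|_N$ is $C^{1,1/4}$ up to $\Gamma$. Extend $a=\partial_\nu Eh$ to $\mathbb R^n$ with $\|a\|_{C^{1/4}}\le K\|h\|_4$. Then

$$-\Delta Eh=h\chi_N-a\,\delta_\Gamma,\qquad |Eh|\le K\|h\|_4\,d_+,\qquad |Eh-a\,d_+|\le K\|h\|_4\,d_+^{5/4}. \tag{2.2}$$

We write $b$ for the corresponding extension of $\partial_\nu p^*$.

Let $w^*=\psi-y^*$. Since $u^*$ is Lipschitz near $\Lambda$, each $\partial_iw^*$ has a bounded Laplacian in $N$ near $\Gamma$, and it vanishes on $\Gamma$. Hence $w^*|_N$ is $C^{2,1/4}$ up to $\Gamma$, with Hessian $f\,\nu\otimes\nu$ there. It follows that $w^*\ge\kappa d_+^2$ in $\Omega$ and, near $\Lambda$,

$$w^*=\tfrac12fd_+^2+O(d_+^{9/4}),\qquad \nabla w^*=fd_+\nabla d+O(d_+^{5/4}). \tag{2.3}$$

The transition layer is described by

$$\Xi(s)=\begin{cases}1-e^{s-1},&s\le1,\\ \tfrac12(1-s^2),&s\ge1,\end{cases}\qquad Z(s)=-\Xi'(s)=\begin{cases}e^{s-1},&s\le1,\\ s,&s\ge1.\end{cases}$$

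These functions satisfy $-\Xi''+\Xi_+=1$ and $Z''=\chi_{\{s<1\}}Z$. We also use the bounded functions

$$\Theta(s)=\Xi(s)+\tfrac12s_+^2,\qquad Y(s)=Z(s)-s_+.$$

Both $\Theta'$ and $Y$ vanish for $s\ge1$ and decay exponentially as $s\to-\infty$.

### 2.2. The linearized equation

Let $K_0\ge2$ be fixed, and let $\delta\ge\varepsilon$ be small. We call $m$ **admissible at scale $\delta$** if

$$0\le m\le c,\qquad m=c\ \text{ on }\{d\le-K_0\delta\},\qquad m=0\ \text{ on }\{d\ge K_0\delta\}.$$

Let $L_m=-\Delta+m$ on $H_0^1(\Omega)$. The reference potential $m_0=c\chi_{\{d<\varepsilon\}}$ is admissible at scale $\varepsilon$, and we put $L=L_{m_0}$. Constants in this subsection may depend on $K_0$. We use the local norm

$$[v]_\delta=\sup_x\Big(\delta^{-n}\int_{B_\delta(x)\cap\Omega}|v|^4\Big)^{1/4}.$$

The next lemma refines the duality argument of [15, Theorem 2.4].

**Lemma 2.1.** *Let $m$ be admissible at scale $\delta$, and let $\varphi=L_m^{-1}g$ with $g\in L^\infty(\Omega)$ and $\|g\|_1\le1$. Then $\|m\varphi\|_1\le1$. For every $v$ that vanishes on $\{d>K_0\delta\}$,*

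$$\int_\Omega|v|\,(|\varphi|+\delta|\nabla\varphi|)\le K\delta^2[v]_\delta. \tag{2.4}$$

*Moreover,*

$$\int_\Gamma\sup_{|t|\le K_0\delta}|\varphi(x'+t\nu)|\,dS(x')\le K\delta. \tag{2.5}$$

*Proof.* Splitting $g$, we may assume $g\ge0$, so that $\varphi\ge0$. Testing with $\min(\varphi/t,1)$ and letting $t\to0$ gives $\|m\varphi\|_1\le\|g\|_1$. Hence $\|\Delta\varphi\|_1\le2$, and the integral of $\varphi$ over $\{d\le-K_0\delta\}$ is at most $\delta^2$.

Cover $\{d\le K_0\delta\}$ by balls $B_\delta(x_i)$ whose centers lie in this set and are $\delta$-separated. With $R=2K_0+2$, each ball $B_{R\delta}(x_i)$ contains a ball $B_i'\subset\{d\le-K_0\delta\}$ of radius $\delta$.

In $B_{2R\delta}(x_i)$, the function $\varphi$ is the sum of a nonnegative harmonic function and the Green potential of $-\Delta\varphi$. Since $4/3<n/(n-1)$, the $W^{1,4/3}$-norm of the potential is controlled by the $L^1$-norm of $\Delta\varphi$. By Harnack's inequality, the harmonic part is controlled by its integral over $B_i'$. After scaling, this reads

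$$\delta^{n/4}\big\||\varphi|+\delta|\nabla\varphi|\big\|_{L^{4/3}(B_\delta(x_i))}\le K\int_{B_i'}\varphi+K\delta^2\int_{B_{2R\delta}(x_i)}|\Delta\varphi|.$$

The enlarged balls have bounded overlap, so Hölder's inequality and summation give (2.4).

The supremum in (2.5) is at most the integral of $K(\delta^{-1}|\varphi|+|\nabla\varphi|)$ over the normal segment. Thus (2.5) follows from (2.4). ∎

For $0<\tau\le1$ we introduce a strip and a norm:

$$S_\tau=\{|d-\varepsilon|\le\tau\varepsilon\},\qquad |z|_c=\sup_\Omega\frac{|z|}{\varepsilon+d_+}+\sup_{\{|d|\le2\varepsilon\}}|\nabla z|.$$

Note that $[\chi_{S_\tau}]_\varepsilon\le K\tau^{1/4}$ and $\|z\|_\infty\le K|z|_c$.

**Lemma 2.2.** *Let $m$ be admissible at scale $\delta$ and $h\in L^4(\Omega)$. Then*

$$\|L_m^{-1}h-Eh\|_\infty\le K\delta\|h\|_4. \tag{2.6}$$

*If $\delta=\varepsilon$ and $v$ vanishes on $\{d>K_0\varepsilon\}$, then*

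$$|L_m^{-1}h|_c\le K\|h\|_4,\qquad |L_m^{-1}v|_c\le K\varepsilon[v]_\varepsilon, \tag{2.7}$$

$$\|L_m^{-1}(\chi_{S_\tau}v)\|_\infty\le K\tau\varepsilon^2\|v\|_\infty. \tag{2.8}$$

*For the reference operator, with $a=\partial_\nu Eh$,*

$$\|L^{-1}h-Eh-\varepsilon aY(s)\|_\infty\le K\varepsilon^{5/4}\|h\|_4. \tag{2.9}$$

*Proof.* The norm $\|L_m^{-1}r\|_\infty$ is the supremum of $\langle r,\varphi\rangle$ over the functions $\varphi$ of Lemma 2.1. By (2.2),

$$L_m(L_m^{-1}h-Eh)=h\chi_\Lambda+a\,\delta_\Gamma-mEh.$$

Tested with $\varphi$, the three terms contribute at most $K\|h\|_4$ times $\delta^{2-n/4}$, $\delta$ and $\delta$, respectively. This proves (2.6).

For $\delta=\varepsilon$, (2.4) gives $\|L_m^{-1}v\|_\infty\le K\varepsilon^2[v]_\varepsilon$, and (2.5) gives (2.8). Together with (2.2) and (2.6), this bounds the first supremum in each norm in (2.7). The gradient bounds follow from the interior estimate

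$$|\nabla z(x)|\le K\varepsilon^{-1}\|z\|_{L^\infty(B_\varepsilon(x))}+K\varepsilon^{1-n/4}\|\Delta z\|_{L^4(B_\varepsilon(x))}.$$

For (2.9), let $\|h\|_4=1$, and let $\tilde a$ be the mollification of $a$ at scale $\varepsilon$. Then

$$|\tilde a-a|+\varepsilon|\nabla\tilde a|+\varepsilon^2|D^2\tilde a|\le K\varepsilon^{1/4}.$$

Put $\tilde z=Eh+\varepsilon\tilde aY(s)$. We have $Y''=\chi_{\{s<1\}}Z-\delta_0$, and $|\nabla d|=1$ except where $Y(s)$ and its derivatives are exponentially small. The terms of order $\varepsilon^{-1}$ in $L\tilde z$ therefore cancel, and (2.2) leaves

$$L\tilde z-h=-h\chi_\Lambda+(\tilde a-a)\delta_\Gamma+O(\varepsilon^{-3/4})\chi_{\{d<\varepsilon\}}.$$

By Lemma 2.1, each term contributes at most $K\varepsilon^{5/4}$. ∎

### 2.3. An approximate solution

Let $X_c$ be the Banach space of pairs $(z,q)\in C(\bar\Omega)^2$ for which $z$ is $C^1$ on $\{|d|\le2\varepsilon\}$, with norm

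$$\|(z,q)\|_c=|z|_c+\|q\|_\infty.$$

For $c'\ge c$ we have $\|\cdot\|_{c'}\le\sqrt{c'/c}\,\|\cdot\|_c$. Fix $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\Lambda$, and define $\hat x_c=(\hat y_c,\hat p_c)$ by

$$\hat y_c=y^*+\varepsilon^2\zeta\,(f\Theta(s)-\bar\lambda),\qquad \hat p_c=L^{-1}(y^*-y_d).$$

We write $\hat\xi_c=\bar\lambda+c(\hat y_c-\psi)$.

By (2.2), (2.9) and $\|Y(s)\|_4\le K\varepsilon^{1/4}$,

$$\begin{gathered}\|\hat y_c-y^*\|_\infty\le K\varepsilon^2,\qquad \|\hat p_c-p^*\|_\infty\le K\varepsilon,\qquad \|\hat p_c-p^*\|_4\le K\varepsilon^{5/4},\\ \hat p_c=\varepsilon bZ(s)+O(\varepsilon^{5/4})\quad\text{for }|s|\le2.\end{gathered} \tag{2.10}$$

The derivative of $\hat y_c$ with respect to $\varepsilon$ is $O(\varepsilon)$. Those of $\nabla\hat y_c$ and of $\varepsilon Y(d/\varepsilon)$ are bounded. Hence, for $c\le c'\le2c$ and $\varepsilon'=c'^{-1/2}$,

$$\|\hat x_{c'}-\hat x_c\|_{c'}\le K(\varepsilon-\varepsilon')+K\varepsilon^{5/4}. \tag{2.11}$$

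**Lemma 2.3.**

*(i) Let $|y-\hat y_c|_c\le\eta\varepsilon$, with $\tau=\eta+\varepsilon^{1/4}$ sufficiently small. Then $\xi=\bar\lambda+c(y-\psi)$ satisfies*

$$\begin{aligned}\xi&=f\,\Xi(s)+O(\tau)&&\text{for }s\le2,\\ \xi&\le-\kappa&&\text{for }s\ge2,\\ \varepsilon\nabla\xi\cdot\nabla d&=-fZ(s)+O(\tau)&&\text{for }|s|\le2.\end{aligned}$$

*In particular, $|\xi|>1/(2c)$ and $c\max_c'(\xi)=m_0$ outside a strip $S_{K\tau}$.*

*(ii) The residual $r_c=-\Delta\hat y_c+\max_c(\hat\xi_c)-u^*$ satisfies $|L_m^{-1}r_c|_c\le K\varepsilon^{5/4}$ for every $m$ that is admissible at scale $\varepsilon$.*

*(iii) If $0\le m\le c$ and $m=m_0$ outside $S_\tau$, then for every bounded $y$,*

$$\|L_m^{-1}(y-y_d)-\hat p_c\|_\infty\le K(\tau\varepsilon+\|y-y^*\|_\infty).$$

*Proof.* (i) Near $\Lambda$ we have $\hat\xi_c=f\Theta(s)-cw^*$. By (2.3), the first and third assertions hold for $\hat\xi_c$ with error $O(\varepsilon^{1/4})$.

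For $s\ge2$ we have $\hat\xi_c\le-\kappa s^2$. Near $\Gamma$ this follows from $\Theta=1/2$ and $w^*\ge fd^2/4$. Elsewhere it follows from $w^*\ge\kappa d^2$.

It remains to use $|\xi-\hat\xi_c|\le\eta(1+s_+)$ and, for $|s|\le2$, $\varepsilon|\nabla(\xi-\hat\xi_c)|\le\eta$.

(ii) We have $-\Delta y^*=u^*-f\chi_\Lambda$ and $\Theta''=\Xi_+-\chi_{\{s<0\}}$. Hence

$$-\Delta\hat y_c=u^*-f\,\Xi(s)_++O(\varepsilon)\chi_{\{s\le1\}}+O(\varepsilon^2).$$

By (i), $r_c=O(\varepsilon^{1/4})\chi_{\{s\le2\}}+O(\varepsilon^2)$. Now apply (2.7).

(iii) Applying $L_m$ to the difference gives $(m_0-m)\hat p_c+y-y^*$. The first term is $O(c\varepsilon)$ and vanishes outside $S_\tau$. Use (2.7) and (2.8). ∎

## 3. Second-order conditions for (P)

For $h\in L^4(\Omega)$ let $Th$ vanish in the interior of $\Lambda$, and let it be given on $\bar N$ by

$$-\Delta Th=Eh\ \text{ in }N,\qquad Th=-\frac bf\,\partial_\nu Eh\ \text{ on }\Gamma,\qquad Th=0\ \text{ on }\partial\Omega.$$

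The operator $T:L^4(\Omega)\to L^\infty(\Omega)$ is compact. Green's formula gives

$$\mathcal H(h,h')=(\alpha h+Th,h')\qquad\text{for } h,h'\in L^4(\Omega). \tag{3.1}$$

Suppose that $\mu<\alpha$ and that $\mathcal H-\mu(\cdot,\cdot)$ is nondegenerate. Then $\alpha-\mu+\chi_IT$ is injective on $L^4(\Omega)$, and hence invertible by the Fredholm alternative.

The next result identifies $T$ as the derivative of the adjoint state. It imposes no relation between $c$ and the size of the perturbation.

**Proposition 3.1.** *Let $c_k\to\infty$ and $\|h_k\|_\infty\to0$, and put $\delta_k=\varepsilon_k+\|h_k\|_4$. Let $y_k,\xi_k,p_k$ belong to the control $u^*+h_k$ and the parameter $c_k$. There is $K_0$ such that, for large $k$,*

$$\xi_k\ge\kappa\ \text{ on }\{d\le-K_0\delta_k\},\qquad \xi_k\le-\kappa\ \text{ on }\{d\ge K_0\delta_k\}. \tag{3.2}$$

*Moreover,*

$$\|p_k-p^*\|_\infty\le K\delta_k,\qquad \|p_k-p^*-Th_k\|_4=o(\delta_k). \tag{3.3}$$

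*Proof.* *Step 1: expansion of the state.* We omit the index $k$ in the first two steps. Put $w=\psi-y$, $z=Eh$ and $g=\Delta\psi+u^*+h$. Then

$$\Delta w=g-\max\nolimits_c(\xi),\qquad \Delta(w^*-z)=g\chi_N-\partial_\nu z\,\delta_\Gamma.$$

Fix $\kappa_0>0$ such that $g\ge3\kappa_0$ on $\Lambda$ for large $k$. We claim that

$$\|w-w^*+z\|_\infty\le K\delta^2. \tag{3.4}$$

The function $w-w^*+z$ is superharmonic in $N$ and vanishes on $\partial\Omega$. On $\Lambda$ it is at least $-K\varepsilon^2$ by (2.1). This gives the lower bound.

For the upper bound consider

$$\bar w=w^*-z+\frac{\kappa_0}{2}\big(\min(d,0)+K_1\delta\big)_+^2+K_2\delta^2.$$

The Laplacian of the third term is at most $2\kappa_0\chi_\Lambda-\kappa_0K_1\delta\,\delta_\Gamma$. Since $|\partial_\nu z|\le K\delta$, we obtain $\Delta\bar w\le g$ for large $K_1$.

Also $w^*-z\ge\kappa d_+^2-K\delta d_+\ge-K\delta^2$. So for large $K_2$ we have $\max_c(\xi)=0$ on $\{w>\bar w\}$, and $w-\bar w$ is subharmonic there. The maximum principle gives $w\le\bar w$, which proves (3.4).

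*Step 2: location of the layer.* The second half of (3.2) follows from $w\ge\kappa d_+^2-K\delta d_+-K\delta^2$.

On $\Lambda$ we have $\xi\ge-K\delta^2/\varepsilon^2$ and $-\varepsilon^2\Delta\xi+\max_c(\xi)\ge2\kappa_0$. If $d(x)\le-K_0\delta$ with $K_0$ large, then

$$\kappa_0-\frac{\kappa_0|\cdot-x|^2}{4n\varepsilon^2}$$

is a subsolution in $B_{K_0\delta}(x)$ that lies below $\xi$ on the boundary. Hence $\xi(x)\ge\kappa_0$, and (3.2) holds.

Thus $m=c\max_c'(\xi)$ is admissible at scale $\delta$. Since $\|y-y^*\|_\infty\le K\delta$ by (3.4), estimate (2.6) gives the first part of (3.3).

*Step 3: blow-up.* It suffices to prove the second part of (3.3) along a subsequence of any given subsequence. Assume therefore that $h_k/\delta_k\rightharpoonup h$ in $L^4(\Omega)$ and $\sigma_k:=\varepsilon_k/\delta_k\to\sigma\in[0,1]$.

Take $x_k\in\Gamma$ with $x_k\to x_0$. Use coordinates centered at $x_k$, magnified by $1/\delta_k$, whose last coordinate $t$ points along $\nu(x_k)$. Let $f_0,a_0,b_0$ be the values of $f,\partial_\nu Eh,b$ at $x_0$, and put $t_0=a_0/f_0$. Since $\|h\|_4\le1$, we may assume that $K_0>|t_0|+1$ for every $x_0$.

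We use the following Liouville property.

> If $D$ is bounded and continuous on $\mathbb R^n$, $|D|$ is subharmonic, and in some half-space $\{t<t_1\}$ either $D=0$, or $\sigma>0$ and $\Delta D=\sigma^{-2}D$, then $D=0$.

Indeed, by the maximum principle for bounded functions in a half-space, $\sup|D|$ equals the supremum over $\{t\le t_1-1\}$. Comparison on unit balls bounds the latter by a fixed fraction of $\sup|D|$.

In the new coordinates, $V_k=-\sigma_k^2\xi_k$ satisfies $\Delta V_k=f_0+o(1)-\max_{c_k}(\xi_k)$, with a bounded right-hand side. By (2.2), (2.3) and (3.4), a subsequence converges in $C^1_{loc}$ to a function $V$ for which $V-\frac12f_0t_+^2+a_0t_+$ is bounded. By (3.2), $V\le0$ for $t<-K_0$.

If $\sigma>0$, then $\Delta V=f_0-\sigma^{-2}(-V)_+$. If $\sigma=0$, then $V\ge0$ and $\Delta V\le f_0$, with equality where $V>0$. In each case the Liouville property applies to the difference between $V$ and the explicit solution below, so that

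$$V=\begin{cases}-\sigma^2f_0\,\Xi\big((t-t_0)/\sigma\big),&\sigma>0,\\ \tfrac12f_0(t-t_0)_+^2,&\sigma=0.\end{cases}$$

Next, $Q_k=p_k/\delta_k$ is locally bounded and satisfies $-\Delta Q_k+\delta_k^2m_kQ_k=O(\delta_k)$. Testing with $Q_k$ times the square of a cutoff function bounds $|\nabla Q_k|^2+\delta_k^2m_kQ_k^2$ in $L^1_{loc}$.

Let $Q$ be a weak $H^1_{loc}$-limit. Then $Q-b_0t_+$ is bounded. On compact subsets of $\{t>t_0+\sigma\}$ we have $m_k=0$ for large $k$. There the convergence is uniform and $Q$ is harmonic.

If $\sigma>0$, then $\delta_k^2m_k\to\sigma^{-2}\chi_{\{t<t_0+\sigma\}}$ boundedly and almost everywhere. The Liouville property gives $Q=b_0\sigma Z((t-t_0)/\sigma)$.

If $\sigma=0$, then $\max_{c_k}(\xi_k)\rightharpoonup^*f_0\chi_{\{t<t_0\}}$. By (2.1),

$$\max\nolimits_{c_k}(\xi_k)\,Q_k^2\le K\sigma_k^2\,\delta_k^2m_kQ_k^2\to0\quad\text{in }L^1_{loc}.$$

Hence $Q=0$ for $t<t_0$, and the Liouville property gives $Q=b_0(t-t_0)_+$.

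In both cases, evaluation at $t=K_0$ yields

$$\delta_k^{-1}(p_k-p^*)\big(x_k+K_0\delta_k\nu(x_k)\big)\to-\frac{a_0b_0}{f_0}=Th(x_0).$$

*Step 4: conclusion.* Put $e_k=(p_k-p^*)/\delta_k-Th$. Since the points $x_k$ were arbitrary, $e_k\to0$ uniformly on $\{d=K_0\delta_k\}$.

In $\{d>K_0\delta_k\}$ we have $-\Delta e_k=(y_k-y^*)/\delta_k-Eh$, which tends to zero uniformly by (3.4). By the maximum principle, $e_k\to0$ uniformly on this set.

On $\{d\le-K_0\delta_k\}$, the $L^1$-norm of $e_k=p_k/\delta_k$ is at most $K\varepsilon_k$ by (2.1). The remaining layer has measure $O(\delta_k)$, and $e_k$ is uniformly bounded. Thus $\|e_k\|_4\to0$. Compactness of $T$ completes the proof. ∎

**Proposition 3.2.** *Let $c_k\to\infty$ and $\sup_k\mu_k<\alpha$. Assume that $\mathcal H-\mu(\cdot,\cdot)$ is nondegenerate for every finite accumulation point $\mu$ of $\{\mu_k\}$. Let $u_k$ be stationary for $F_{c_k}-\frac{\mu_k}{2}\|\cdot-u^*\|_2^2$ on $U_{ad}$, and let $u_k\to u^*$ in $L^2(\Omega)$. Then*

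$$\|u_k-u^*\|_\infty\to0,\qquad \|u_k-u^*\|_4=o(\varepsilon_k).$$

*Proof.* We first show that $p_k=p_{c_k}(u_k)\to p^*$ uniformly. The states converge uniformly to $y^*$. So for each $r>0$ we have $m_k=0$ on $\{d\ge r\}$ for large $k$.

Furthermore, $\max_{c_k}(\xi_k)\rightharpoonup^*f\chi_\Lambda$, and $\|\max_{c_k}(\xi_k)p_k\|_1\le K\varepsilon_k^2$ by (2.1). Every weak $H_0^1$-limit of $\{p_k\}$ therefore vanishes on $\Lambda$ and solves the adjoint equation in $N$. Hence it equals $p^*$.

By Kato's inequality, $\Delta|p_k|\ge-K$. Thus $|p_k(x)|$ is at most the mean of $|p_k|$ over $B_r(x)$ plus $Kr^2$. For small $r$ this gives

$$\limsup_{k\to\infty}\ \sup_{\{d\le r\}}|p_k-p^*|\le Kr.$$

The maximum principle extends this bound to $\{d>r\}$. Letting $r\to0$ proves uniform convergence.

Now put $h_k=u_k-u^*$, $\alpha_k=\alpha-\mu_k$ and $v_k=u^*-(\alpha u^*+p^*)/\alpha_k$. Stationarity means

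$$u_k=\Pi\big(v_k-(p_k-p^*)/\alpha_k\big),\qquad u^*=\Pi(v_k).$$

Hence $|h_k|\le|p_k-p^*|/\alpha_k\to0$ uniformly, and Proposition 3.1 applies. It remains to show $\|h_k\|_4=o(\delta_k)$ along subsequences.

If $\alpha_k\to\infty$, this follows from the first part of (3.3). Suppose that $\mu_k\to\mu\in\mathbb R$. On $I$ we have $v_k=u^*\in(u_a,u_b)$. By (R.iv), at almost every other point $v_k$ tends to a limit outside $[u_a,u_b]$.

Consequently $\alpha_kh_k+\chi_I(p_k-p^*)$ is $O(\delta_k)$ and vanishes outside a set of measure $o(1)$. By (3.3),

$$\|(\alpha-\mu+\chi_IT)h_k\|_4=o(\delta_k),$$

and this operator is invertible. ∎

We can now state the main result of this section.

**Theorem 3.3.** *Let $u^*$ be a regular stationary point. If $u^*$ is a local solution of (P), then $\mathcal H(h,h)\ge0$ for all $h\in L^2(I)$. Moreover, the following are equivalent:*

*(a) $\mathcal H(h,h)>0$ for all $h\in L^2(I)\setminus\{0\}$.*

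*(b) There are $\mu,\varrho>0$ such that*

$$F(u)\ge F(u^*)+\tfrac\mu2\|u-u^*\|_2^2\qquad\text{for all }u\in U_{ad}\text{ with }\|u-u^*\|_2\le\varrho. \tag{3.5}$$

*Proof.* Let $h$ be bounded and vanish outside $\{u_a+r<u^*<u_b-r\}$ for some $r>0$. Such functions are dense in $L^2(I)$, and $u^*+th\in U_{ad}$ for small $t>0$. Since $(\alpha u^*+p^*,h)=0$, (3.1) and (3.3) give

$$\frac{d}{dt}F_c(u^*+th)=t\,\mathcal H(h,h)+o(t+\varepsilon)\qquad\text{as }t+\varepsilon\to0.$$

Integrating in $t$ and letting $c\to\infty$, we obtain

$$F(u^*+th)=F(u^*)+\tfrac12t^2\mathcal H(h,h)+o(t^2).$$

The map $h\mapsto\partial_\nu Eh$ is compact from $L^2(\Omega)$ to $L^2(\Gamma)$, so $\mathcal H$ is continuous on $L^2(\Omega)$. Hence (3.5), with any $\mu\ge0$, implies $\mathcal H(h,h)\ge\mu\|h\|_2^2$ on $L^2(I)$. This proves the first assertion and (b)⇒(a).

Assume (a). Since $\mathcal H-\alpha(\cdot,\cdot)$ is a compact form, there is $\mu\in(0,\alpha)$ with $\mathcal H(h,h)\ge2\mu\|h\|_2^2$ on $L^2(I)$. Put $F^\mu=F-\frac\mu2\|\cdot-u^*\|_2^2$, and define $F_c^\mu$ in the same way.

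Suppose that (3.5) fails for every $\varrho=1/k$. Then the infimum of $F^\mu$ over

$$U_k=\{u\in U_{ad}:\|u-u^*\|_2\le1/k\}$$

equals $F(u^*)-\eta_k$ with $\eta_k>0$. Choose $c_k\to\infty$ with $\varepsilon_k\le\eta_k/k$.

Since $\mu<\alpha$, the functional $F^\mu_{c_k}$ has a minimizer $u_k$ on $U_k$. By (2.1),

$$F^\mu(u_k)\le F(u^*)-\eta_k+K\varepsilon_k^2.$$

The ball constraint has a nonnegative Lagrange multiplier, because $u^*$ is a Slater point. Thus $u_k$ satisfies the hypotheses of Proposition 3.2 with some $\mu_k\le\mu$. It follows that $\|u_k-u^*\|_2=o(\varepsilon_k)$.

Lipschitz continuity of $F^\mu$ on $U_{ad}$ now gives $\eta_k\le K\varepsilon_k$. This contradicts the choice of $c_k$. ∎

**Remark 3.4.** Every smooth contact set and every smooth function $\partial_\nu p^*$ can occur. Let $\Omega$ and $\Lambda$ be smooth. Choose $w,p\in C^\infty(\bar N)$ with $w=d^2/2$ near $\Gamma$, $w>0$ on $\bar N\setminus\Gamma$ and $p=0$ on $\partial N$. Extend $\Delta w+p/\alpha$ to a smooth function $f$ that is positive on $\Lambda$, and solve $\Delta\psi=f$ with $\psi=w$ on $\partial\Omega$.

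Extend $w$ and $p$ by zero. Set $y_d=\psi-w+\Delta p$ in $N$ and $y_d=\psi$ on $\Lambda$, and take $u_b=-u_a>\|p\|_\infty/\alpha$. Then $u^*=-p/\alpha$ is a regular stationary point with $y^*=\psi-w$, $p^*=p$ and $f=1$ on $\Gamma$.

For fixed $p$ and large $\alpha$, condition (a) holds. For fixed $\alpha$ and large positive $\partial_\nu p$, the form $\mathcal H$ takes negative values and $u^*$ is not a local solution. So the integral in (1.4) cannot be omitted.

## 4. Existence and strong regularity of the path

In this section and the next, $\mathcal H$ is assumed to be nondegenerate.

Write (1.3) as $R_c(x)=0$ with $x=(y,p)$, by moving all terms to the left. Let $m=c\max_c'(\xi)$, and let $\chi_p$ be the indicator function of $\{u_a<-p/\alpha<u_b\}$. The Newton derivative of $R_c$ is

$$DR_c(x)(z,q)=\Big(L_mz+\alpha^{-1}\chi_pq,\ \ L_mq-z+c^2\max\nolimits_c''(\xi)\,p\,z\Big).$$

We apply $L^{-1}$ to both components and put $\Phi_c=L^{-1}R_c$ and $D\Phi_c=L^{-1}DR_c$. Each has the form of the identity plus $L^{-1}$ applied to terms without derivatives. In this form they are defined on all of $X_c$, and the zeros of $\Phi_c$ are the solutions of (1.3). The fundamental theorem of calculus, applied pointwise to these terms, gives

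$$\Phi_c(x')-\Phi_c(x)=\int_0^1D\Phi_c\big(x+t(x'-x)\big)(x'-x)\,dt. \tag{4.1}$$

We compare $D\Phi_c$ with the operator

$$\mathcal A_c(z,q)=\Big(z+\alpha^{-1}L^{-1}(\chi_Iq),\ \ q-L^{-1}(z-G_cz)\Big),$$

where $G_cz$ is the measure

$$\langle G_cz,\varphi\rangle=c\int_\Gamma\frac bf\,(z\varphi)(x'+\varepsilon\nu)\,dS(x').$$

**Lemma 4.1.** *The operator $\mathcal A_c$ is invertible on $X_c$, and $\|\mathcal A_c^{-1}\|\le K$.*

*Proof.* The measure $G_cz$ belongs to $W^{-1,4}(\Omega)$, so $L^{-1}G_cz$ is continuous. Its density is at most $Kc\varepsilon|z|_c$. By (2.5) and (2.7),

$$\|L^{-1}(z-G_cz)\|_\infty\le K|z|_c. \tag{4.2}$$

Hence $T_c=L^{-1}(1-G_c)L^{-1}$ is bounded from $L^4(\Omega)$ to $L^\infty(\Omega)$, uniformly in $c$.

By (2.2) and (2.9),

$$(L^{-1}h)(x'+\varepsilon\nu)=\varepsilon\,\partial_\nu Eh(x')+O(\varepsilon^{5/4}\|h\|_4).$$

Using the symmetry of $L$, together with (2.6) and (3.1), we get

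$$|((T_c-T)h,h')|\le K\varepsilon^{1/4}\|h\|_4\|h'\|_4.$$

Thus $T_c\to T$ as operators from $L^4$ to $L^{4/3}$. By the uniform $L^\infty$-bound and Hölder's inequality, $T_c\to T$ also as operators on $L^4$. Therefore $\alpha+\chi_IT_c$ has a uniformly bounded inverse on $L^4(\Omega)$.

With $h=-\chi_Iq/\alpha$, the equation $\mathcal A_c(z,q)=(z_0,q_0)$ is equivalent to

$$(\alpha+\chi_IT_c)h=-\chi_Iq_1,\qquad z=z_0+L^{-1}h,\qquad q=q_1+T_ch,$$

where $q_1=q_0+L^{-1}(z_0-G_cz_0)$. The claim follows from (2.7) and (4.2). ∎

Let $\omega(t)$ be the measure of the set where $-p^*/\alpha$ is within distance $t$ of $\{u_a,u_b\}$. By (R.iv), $\omega(t)\to0$ as $t\to0$.

**Lemma 4.2.** *Let $\|x-\hat x_c\|_c\le\eta\varepsilon$, with $\tau=\eta+\varepsilon^{1/4}$ sufficiently small. Then, in the operator norm of $X_c$,*

$$\|D\Phi_c(x)-\mathcal A_c\|\le K\big(\tau^{1/4}+\omega(K\varepsilon)^{1/4}\big).$$

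*Proof.* The difference, applied to $(z,q)$, is $L^{-1}$ of the pair

$$\Big((m-m_0)z+\alpha^{-1}(\chi_p-\chi_I)q,\ \ (m-m_0)q+c^2\max\nolimits_c''(\xi)pz-G_cz\Big).$$

Let $\|(z,q)\|_c=1$, and let $S=S_{K\tau}$ be the strip of Lemma 2.3(i). We have $|m-m_0|\le c\chi_S$, and $|z|\le K\varepsilon$ on $S$. So (2.7) and (2.8) give

$$|L^{-1}((m-m_0)z)|_c\le K\tau^{1/4},\qquad \|L^{-1}((m-m_0)q)\|_\infty\le K\tau.$$

Since $\|p-p^*\|_\infty\le K\varepsilon$, we have $\|(\chi_p-\chi_I)q\|_4\le\omega(K\varepsilon)^{1/4}$, and (2.7) applies to this term.

For the last two terms use normal coordinates $x'+t\nu(x')$, whose Jacobian is $j=1+O(\varepsilon)$. By Lemma 2.3(i), $\max_c''(\xi)$ vanishes outside $S$, and $\xi$ decreases strictly through $[-1/(2c),1/(2c)]$ along each normal segment in $S$. Hence

$$\rho_{x'}(t)=\max\nolimits_c''(\xi)\,|\partial_t\xi|$$

is a probability density on that segment. For $\varphi$ as in Lemma 2.1,

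$$\int_\Omega c^2\max\nolimits_c''(\xi)\,pz\varphi=\int_\Gamma\int\rho_{x'}(t)\,\frac{c^2pzj}{|\partial_t\xi|}\,\varphi\,dt\,dS.$$

In $S$ we have $p=\varepsilon(b+O(\tau))$ and $\varepsilon|\partial_t\xi|=f+O(\tau)$. Also $z=z(x'+\varepsilon\nu)+O(\tau\varepsilon)$. Therefore

$$\frac{c^2pzj}{|\partial_t\xi|}=c\,\frac bf(x')\,z(x'+\varepsilon\nu)+O(\tau/\varepsilon).$$

It follows that

$$\Big|\int_\Omega c^2\max\nolimits_c''(\xi)pz\varphi-\langle G_cz,\varphi\rangle\Big|\le\frac K\varepsilon\Big(\tau\int_\Gamma\sup_{|t|\le2\varepsilon}|\varphi|\,dS+\int_S|\nabla\varphi|\Big).$$

By (2.4) and (2.5), the right-hand side is at most $K\tau^{1/4}$. ∎

No upper bound on $\max_c''$ was used.

Fix $\eta_0>0$ small, and let $\mathcal B_c$ be the closed ball in $X_c$ with center $\hat x_c$ and radius $\eta_0\varepsilon$. By the two lemmas we can choose $\eta_0$ such that, for all large $c$,

$$\|\mathcal A_c^{-1}D\Phi_c(x)-\mathrm{id}\|\le\tfrac19\qquad\text{for all }x\in\mathcal B_c. \tag{4.3}$$

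**Theorem 4.3.** *Let $u^*$ be a regular stationary point with nondegenerate $\mathcal H$. There are $\varrho>0$ and $\bar c$ such that the following holds for all $c\ge\bar c$.*

*(i) System (1.3) has exactly one solution $x_c=(y_c,p_c)$ whose control $u_c=\Pi(-p_c/\alpha)$ satisfies $\|u_c-u^*\|_2\le\varrho$. It satisfies*

$$\|x_c-\hat x_c\|_c\le K\varepsilon^{5/4},\qquad \|u_c-u^*\|_\infty\le Kc^{-1/2}. \tag{4.4}$$

*(ii) The map $c\mapsto x_c$ is locally Lipschitz continuous with values in $C(\bar\Omega)^2$.*

*(iii) System (1.3) is strongly regular at $x_c$ in the sense of Robinson [13], with a modulus independent of $c$. Precisely, linearize the two terms containing $\max_c$ at $x_c$, add $r_1,r_2$ to the two equations, and replace $\Pi(-p/\alpha)$ by $\Pi(-(p+r_3)/\alpha)$. If*

$$\|r\|:=\|r_1\|_4+\|r_2\|_4+\|r_3\|_\infty\le\kappa\varepsilon,$$

*the resulting system has exactly one solution $x(r)\in\mathcal B_c$, and $\|x(r)-x(r')\|_c\le K\|r-r'\|$.*

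*(iv) If quadratic growth holds at $u^*$, then $u_c$ is the unique minimizer of $F_c$ on $\{u\in U_{ad}:\|u-u^*\|_2\le\varrho\}$.*

By Theorem 3.3, quadratic growth implies the nondegeneracy assumed here.

*Proof.* *Existence.* We have

$$R_c(\hat x_c)=\Big(r_c+u^*-\Pi(-\hat p_c/\alpha),\ \ (c\max\nolimits_c'(\hat\xi_c)-m_0)\hat p_c+y^*-\hat y_c\Big).$$

By Lemma 2.3, (2.7), (2.8) and (2.10), $\|\Phi_c(\hat x_c)\|_c\le K\varepsilon^{5/4}$.

By (4.1) and (4.3), the map $x\mapsto x-\mathcal A_c^{-1}\Phi_c(x)$ is then a contraction of $\mathcal B_c$ into itself. Its fixed point $x_c$ is the only solution of (1.3) in $\mathcal B_c$, and

$$\|x-x_c\|_c\le K\|\Phi_c(x)\|_c\qquad\text{for }x\in\mathcal B_c. \tag{4.5}$$

Taking $x=\hat x_c$ and using (2.10) proves (4.4).

*Uniqueness.* If no $\varrho$ and $\bar c$ as in (i) exist, there are $c_k\to\infty$ and solutions $x_k=(y_k,p_k)\ne x_{c_k}$ whose controls $u^*+h_k$ tend to $u^*$ in $L^2(\Omega)$. Proposition 3.2 with $\mu_k=0$ gives $\|h_k\|_\infty\to0$ and $\|h_k\|_4=o(\varepsilon_k)$.

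Writing $c=c_k$, we have

$$L_{\tilde m}(y_k-\hat y_c)=h_k-r_c,\qquad \tilde m=c\int_0^1\max\nolimits_c'\big(\hat\xi_c+t(\xi_k-\hat\xi_c)\big)\,dt.$$

By (3.2) and Lemma 2.3(i), $\tilde m$ is admissible at scale $\varepsilon_k$, with $2K_0$ in place of $K_0$. So (2.7) and Lemma 2.3(ii) yield $|y_k-\hat y_c|_c=o(\varepsilon_k)$.

Parts (i) and (iii) of that lemma then give $\|p_k-\hat p_c\|_\infty=o(\varepsilon_k)$. Thus $x_k\in\mathcal B_{c_k}$ for large $k$, a contradiction.

*(ii)* Let $c'>c$ be close to $c$. By (2.11) and (4.4), $x_c\in\mathcal B_{c'}$. By (B),

$$R_{c'}(x_c)=R_{c'}(x_c)-R_c(x_c)=O(c'-c)\quad\text{in }L^\infty(\Omega)^2,$$

locally uniformly in $c$. Now apply (4.5) at the parameter $c'$.

*(iii)* Apply $L^{-1}$ to the perturbed system. Its Newton derivative is $D\Phi_c(x_c)$ with $\chi_{p+r_3}$ in place of $\chi_{p_c}$. The proof of Lemma 4.2 shows that this operator also satisfies (4.3).

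The perturbed system is solved by $x_c$ for $r=0$. By (2.7), it is Lipschitz in $r$ with a constant independent of $c$. The contraction argument above gives the assertion.

*(iv)* Reduce $\varrho$ so that (3.5) holds. A minimizer $v$ of $F_c$ on the given set exists, and

$$\tfrac\mu2\|v-u^*\|_2^2\le F(v)-F(u^*)\le K\varepsilon^2.$$

For large $c$ the ball constraint is inactive. Then $v$ is stationary, and $v=u_c$ by (i). ∎

## 5. Convergence of path-following methods

A Newton step for (1.3) maps $x\in H_0^1(\Omega)^2\cap X_c$ to $\mathcal N_c(x)=x+e$, where

$$DR_c(x)e=-R_c(x).$$

This is one linear elliptic system with bounded coefficients. By elliptic regularity, any $H_0^1$-solution gives $x+e\in X_c$. The system is therefore equivalent to $D\Phi_c(x)e=-\Phi_c(x)$, and by (4.3) it is uniquely solvable for $x\in\mathcal B_c$.

From (4.1) we obtain

$$\mathcal N_c(x)-x_c=D\Phi_c(x)^{-1}\int_0^1\big[D\Phi_c(x)-D\Phi_c(x_c+t(x-x_c))\big](x-x_c)\,dt.$$

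If $\|x-\hat x_c\|_c\le\eta\varepsilon$ with $\eta\le\eta_0$, then (4.3), (4.4) and Lemma 4.2 give

$$\|\mathcal N_c(x)-x_c\|_c\le\min\Big\{\tfrac14,\ K(\eta+\varepsilon^{1/4})^{1/4}+K\omega(K\varepsilon)^{1/4}\Big\}\,\|x-x_c\|_c. \tag{5.1}$$

For iterates $x^k=(y^k,p^k)\in H_0^1(\Omega)^2$ we put $u^k=\Pi(-p^k/\alpha)$. Whenever $x^k\in\mathcal B_{c_k}$, (2.10) shows that

$$\|y^k-y^*\|_\infty+\|p^k-p^*\|_\infty+\|u^k-u^*\|_\infty\le Kc_k^{-1/2}. \tag{5.2}$$

### 5.1. Geometric updates

**Theorem 5.1.** *Let $u^*$ be a regular stationary point with nondegenerate $\mathcal H$. There are $\vartheta>1$ and $\bar c$ with the following property. Let $c_0\ge\bar c$ and $\|x^0-x_{c_0}\|_{c_0}\le\frac18\eta_0c_0^{-1/2}$. Then the iteration*

$$c_{k+1}=\vartheta c_k,\qquad x^{k+1}=\mathcal N_{c_{k+1}}(x^k)$$

*is well defined and satisfies (5.2). It reaches accuracy $\mathrm{tol}$ after $O(\log(1/\mathrm{tol}))$ Newton steps.*

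*Proof.* Let $c'=\vartheta c$. By (2.11) and (4.4), we can choose $\vartheta\in(1,2]$ and $\bar c$ such that

$$\|x_{c'}-x_c\|_{c'}\le\tfrac14\eta_0\varepsilon',\qquad \|x_{c'}-\hat x_{c'}\|_{c'}\le\tfrac12\eta_0\varepsilon'.$$

Suppose that $\|x-x_c\|_c\le\frac18\eta_0\varepsilon$. Then $\|x-x_c\|_{c'}\le\frac14\eta_0\varepsilon'$, so $\|x-x_{c'}\|_{c'}\le\frac12\eta_0\varepsilon'$ and $x\in\mathcal B_{c'}$. By (5.1),

$$\|\mathcal N_{c'}(x)-x_{c'}\|_{c'}\le\tfrac18\eta_0\varepsilon'.$$

Induction completes the proof. ∎

### 5.2. Superlinear updates

When $c'/c$ is large, the switching surface moves from $\{d\approx\varepsilon\}$ to $\{d\approx\varepsilon'\}$, which is many widths of the new layer. By Lemma 2.3(i), however, the new surface is approximately a known level set of $\xi/f$ at the old parameter. This suggests the following step. It uses only the data and the current iterate, since $f=\Pi(0)+\Delta\psi$.

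**Predictor–corrector step.** Let $c$ and $x=(y,p)$ be given.

1. Put $c'=c^{1+\theta}$ and
$$A=\Big\{\bar\lambda+c(y-\psi)>\big(1-e^{\sqrt{c/c'}-1}\big)f_+\Big\}.$$
2. Compute $\tilde y,\tilde p\in H_0^1(\Omega)$ from the linear equations
$$-\Delta\tilde y+\chi_A\big(\bar\lambda+c'(\tilde y-\psi)\big)=\Pi(-p/\alpha),\qquad -\Delta\tilde p+c'\chi_A\,\tilde p=\tilde y-y_d.$$
3. Return $c'$ and $x'=\mathcal N_{c'}(\tilde y,\tilde p)$.

**Theorem 5.2.** *Let $u^*$ be a regular stationary point with nondegenerate $\mathcal H$. Assume that*

$$\omega(t)\le Kt^\beta\qquad\text{for some }\beta\in(0,1], \tag{5.3}$$

*and fix $0<\theta\le\beta/30$. Let $c_0$ be sufficiently large and $\|x^0-x_{c_0}\|_{c_0}\le\frac12c_0^{-3/5}$. Then the predictor–corrector iteration is well defined and satisfies (5.2) with*

$$c_k=c_0^{(1+\theta)^k}.$$

*It reaches accuracy $\mathrm{tol}$ after the solution of $O(\log\log(1/\mathrm{tol}))$ linear elliptic systems.*

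*Proof.* We show that one step preserves the inequality

$$\|x-\hat x_c\|_c\le\varepsilon^{6/5}. \tag{5.4}$$

It holds initially by (4.4), and it implies $x\in\mathcal B_c$. All constants below are independent of the step.

*The predicted set.* By (5.4) and Lemma 2.3(i), $\xi=f\,\Xi(d/\varepsilon)+O(\varepsilon^{1/5})$ for $d\le2\varepsilon$, and $\xi<0$ elsewhere. The threshold in the definition of $A$ is $f_+\Xi(\varepsilon'/\varepsilon)$.

The function $\Xi$ is decreasing, with $\Xi'\le-e^{-2}$ on $[-1,2]$. Hence $A$ and $\{d<\varepsilon'\}$ differ only where $|d-\varepsilon'|\le K\varepsilon^{6/5}$. At the parameter $c'$, this is a strip $S_\tau$ with

$$\tau=K\varepsilon^{6/5}/\varepsilon'=K\varepsilon^{1/5-\theta}.$$

In particular, $m=c'\chi_A$ is admissible at scale $\varepsilon'$. Also $\varepsilon'^{1/4}=o(\tau)$, so $S_\tau$ contains the strip that Lemma 2.3(i) associates with $\hat y_{c'}$.

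*The predictor.* We have

$$L_m(\tilde y-\hat y_{c'})=\big[\Pi(-p/\alpha)-u^*\big]-r_{c'}+\big[\max\nolimits_{c'}(\hat\xi_{c'})-\chi_A\hat\xi_{c'}\big].$$

By (5.4) and (2.10), the first bracket has $L^4$-norm at most $K\varepsilon^{6/5}$. By Lemma 2.3(i), the second bracket vanishes outside $S_\tau$ and is $O(\tau)$ inside. Thus (2.7) and Lemma 2.3(ii) give

$$|\tilde y-\hat y_{c'}|_{c'}\le K(\varepsilon^{6/5}+\varepsilon'^{5/4}+\tau\varepsilon')\le K\varepsilon^{6/5}.$$

Lemma 2.3(iii) gives the same bound for $\|\tilde p-\hat p_{c'}\|_\infty$. So $\tilde x=(\tilde y,\tilde p)$ satisfies

$$\|\tilde x-\hat x_{c'}\|_{c'}\le K\varepsilon^{6/5}\le K\varepsilon^{1/6}\varepsilon',$$

where we used $\theta\le1/30$.

*The corrector.* Apply (5.1) at $c'$ with $\eta=K\varepsilon^{1/6}$. By (4.4) and (5.3),

$$\|x'-\hat x_{c'}\|_{c'}\le K\big(\varepsilon^{1/24}+\varepsilon^{\beta/4}\big)\varepsilon^{6/5}+K\varepsilon'^{5/4}.$$

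Since $6\theta/5\le\beta/25<\min\{1/24,\beta/4\}$, the right-hand side is $o(\varepsilon'^{6/5})$. This proves (5.4) at $c'$ if $c_0$ is large enough. ∎

**Remark 5.3.** Condition (5.3) holds with $\beta=1$ if the control bounds are inactive. More generally, it holds with $\beta=1$ if $\nabla p^*\ne0$ on the set where $-p^*/\alpha\in\{u_a,u_b\}$. Indeed, (R.iv) forces $0\notin\{u_a,u_b\}$, so this set is a compact subset of $N$, where $p^*$ is $C^1$.

The exponent $\theta$ has not been optimized. The proofs give no computable values for $\varrho$ or $\bar c$, and we have not tested the method numerically.

## References

[1] A. Alphonse and G. Wachsmuth, Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029.

[2] L.A. Caffarelli, The regularity of free boundaries in higher dimensions. *Acta Math.* **139** (1977) 155–184.

[3] C. Christof and G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem. *Optimization* **70** (2021) 2247–2287.

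[4] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd edition. Springer, Berlin (1983).

[5] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* **13** (2002) 865–888.

[6] M. Hintermüller and I. Kopacka, A smooth penalty approach and a nonlinear multigrid algorithm for elliptic MPECs. *Comput. Optim. Appl.* **50** (2011) 111–145.

[7] S. Howison, C. Reisinger and J.H. Witte, The effect of nonsmooth payoffs on the penalty approximation of American options. *SIAM J. Financial Math.* **4** (2013) 539–574.

[8] K. Ito and K. Kunisch, Optimal control of elliptic variational inequalities. *Appl. Math. Optim.* **41** (2000) 343–364.

[9] K. Kunisch and D. Wachsmuth, Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. *ESAIM: COCV* **18** (2012) 520–547.

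[10] K. Kunisch and D. Wachsmuth, Path-following for optimal control of stationary variational inequalities. *Comput. Optim. Appl.* **51** (2012) 1345–1373.

[11] F. Mignot, Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* **22** (1976) 130–185.

[12] I.P.A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622.

[13] S.M. Robinson, Strongly regular generalized equations. *Math. Oper. Res.* **5** (1980) 43–62.

[14] D.G. Schaeffer, A stability theorem for the obstacle problem. *Adv. Math.* **17** (1975) 34–47.

[15] A. Schiela and D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM: M2AN* **47** (2013) 771–787.

[16] S. Serfaty and J. Serra, Quantitative stability of the free boundary in the obstacle problem. *Anal. PDE* **11** (2018) 1803–1839.
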